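# Approximation of uniformly continuous pseudomonotone operators: the Hölder exponent 1/2 is optimal in infinite-dimensional Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Linesearch methods solve variational inequalities whose operator is pseudomonotone and uniformly continuous but not Lipschitz continuous. We ask whether such operators are uniform limits of Lipschitz continuous pseudomonotone ones. In infinite dimensions the answer is negative, and we find the exact threshold. Every pseudomonotone operator on a real Hilbert space that is uniformly continuous on bounded sets can be approximated, uniformly on any ball, by 1/2-Hölder continuous pseudomonotone operators. On the other hand, an explicit 1/2-Hölder continuous, sequentially weakly continuous, pseudomonotone operator on $\ell_2$ lies, on a ball, at a positive uniform distance from all quasimonotone operators with modulus of continuity $o(\sqrt h)$.

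**Keywords** Variational inequality · Pseudomonotone operator · Uniform approximation · Hölder continuity · Hilbert spaces

## 1 Introduction

Projection methods for variational inequalities usually require a monotonicity property and a continuity property of the operator. Korpelevich's extragradient method [9] was designed for monotone Lipschitz continuous operators. In Hilbert spaces it also converges weakly for Lipschitz continuous, sequentially weakly continuous operators that are pseudomonotone in the sense of Karamardian [8], see [17].

Vuong and Shehu [18] removed the Lipschitz condition. They combined an Armijo-type linesearch with a Halpern step and proved strong convergence for pseudomonotone operators that are uniformly continuous and sequentially weakly continuous on bounded sets. Further methods for uniformly continuous operators followed, see, e.g., [15]. Complexity bounds under Hölder continuity are given in [5].

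How much larger is this class than the Lipschitz class? For monotone operators it is only a closure, because the Yosida approximations are monotone and Lipschitz continuous and converge uniformly on bounded sets. If no monotonicity is required of the approximants, Lipschitz approximation on balls is again possible [2, Chapter 2]. Neither argument covers pseudomonotone operators. They do not form a convex set, and even adding a multiple of the identity can destroy pseudomonotonicity, a known difficulty for Tikhonov and proximal methods [16].

The closest results we know concern scalar objects. Convex preferences in finite dimensions can be approximated by smoother convex preferences [7, 13]. Bounded uniformly continuous functions on a Hilbert space are uniform limits of functions with Lipschitz gradient [12], but in general not of functions with uniformly continuous second derivative [14]. To our knowledge, the question has not been considered for pseudomonotone operators. Our contributions are the following:

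- In any real Hilbert space $H$, a pseudomonotone operator $A:H\to H$ that is uniformly continuous on bounded sets is, on every ball, a uniform limit of 1/2-Hölder continuous pseudomonotone operators (Theorem 3.5).
- An explicit operator on $\ell_2$ satisfies all the assumptions of [18] on a ball $C$ and is not a uniform limit on $C$ of Lipschitz continuous pseudomonotone operators. Every sufficiently close quasimonotone operator has modulus of continuity at least $c_0\sqrt h$ for small $h$ (Theorem 4.5).
- Hence, in infinite dimensions, approximants with modulus $O(\omega)$ always exist if and only if $\liminf_{h\to0}\omega(h)/\sqrt h>0$ (Corollary 5.1).

The positive result uses an operator version of the ball-proximal map of Gruntkowska et al. [6]. The negative result symmetrizes a hypothetical approximant, a strategy that goes back to Nemirovskii and Semenov [14]. Averaging would destroy quasimonotonicity, so we use instead spreading limits in the manner of Brunel and Sucheston [3] and almost self-similar vectors in the manner of Krivine [10] and Lemberg [11]. This leaves an inequality for one function of one variable. We treat it by a mollification estimate in the spirit of [4], with a logarithmic spiral as test function.

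Section 2 collects definitions. Section 3 constructs the Hölder approximations, and Section 4 shows that their exponent cannot be improved. Consequences and examples follow in Section 5, and remaining questions in Section 6.

## 2 Definitions and preliminaries

Throughout, $H$ is a real Hilbert space.

**Definition 2.1** Let $X\subseteq H$. A mapping $A:X\to H$ is called

(a) *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$, for all $x,y\in X$;

(b) *quasimonotone* if $\min\{\langle Ax,y-x\rangle,\langle Ay,x-y\rangle\}\le0$ for all $x,y\in X$;

(c) *$\alpha$-Hölder continuous* with constant $L$ if $\|Ax-Ay\|\le L\|x-y\|^\alpha$ for all $x,y\in X$;

(d) *sequentially weakly continuous* if $x_n\rightharpoonup x$ implies $Ax_n\rightharpoonup Ax$.

Pseudomonotone mappings are quasimonotone. The *modulus of continuity* of $A$ is
$$\omega_A(h):=\sup\{\|Ax-Ay\|:\ x,y\in X,\ \|x-y\|\le h\}.$$
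If $X$ is convex, then $\omega_A(Nh)\le N\omega_A(h)$ for $N\in\mathbb N$. In particular, a uniformly continuous mapping on a bounded convex set is bounded.

*Example 2.2* Let $A:H\to H$ be monotone and uniformly continuous on bounded sets, and let $J_\lambda=(I+\lambda A)^{-1}$. Then $AJ_\lambda$ is monotone and $\lambda^{-1}$-Lipschitz continuous, and $\|J_\lambda x-x\|\le\lambda\|Ax\|$, see [1, Chapter 23]. Hence $AJ_\lambda\to A$ uniformly on bounded sets as $\lambda\downarrow0$.

The variational inequality VI$(A,C)$ asks for $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

**Lemma 2.3** ([19]) *If $C\subset H$ is nonempty, bounded, closed and convex, and $A:C\to H$ is continuous and pseudomonotone, then VI$(A,C)$ has a solution.*

We fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Bounded real sequences have limits along $\mathcal U$, and bounded sequences in $H$ have weak limits along $\mathcal U$. We write $e_1,e_2,\dots$ for the standard basis of $\ell_2$ and identify $\mathbb R^m$ with the span of $e_1,\dots,e_m$.

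## 3 Approximation method

In this section we work under the following assumption.

**Assumption 3.1** The operator $A:H\to H$ is pseudomonotone on $H$ and uniformly continuous on bounded sets.

We regularize the direction and the length of $Ax$ separately.

**Construction 3.2**

- ***Initialization:*** Let $D$ be a closed ball and $\eta>0$. Choose $M>0$ with $\|Ax\|\le M$ on $D$. Choose $r>0$ such that $\|Ax-Ay\|\le\eta$ whenever $x\in D$ and $\|x-y\|\le2r$. With the convention $\operatorname{dist}(x,\emptyset)=\infty$, put
$$L:=M/r,\qquad Z:=\{z\in H:Az=0\},\qquad \Omega:=\{x\in H:\operatorname{dist}(x,Z)>r\}.$$
- ***Step 1:*** For $x\in\Omega$, let $\hat x$ solve the variational inequality for $A$ on the closed ball with center $x$ and radius $r$. Put $u(x):=A\hat x/\|A\hat x\|$.
- ***Step 2:*** For $x\in H$, put
$$g(x):=\inf_{y\in D}\big(\|Ay\|+L\|x-y\|\big),\qquad \mu(x):=\min\big\{M,\ g(x)+\eta,\ L(\operatorname{dist}(x,Z)-r)_+\big\}.$$
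- ***Step 3:*** Put $Bx:=\mu(x)u(x)$ for $x\in\Omega$, and $Bx:=0$ otherwise.

*Remark 3.3* (a) The point $\hat x$ exists by Lemma 2.3, and $A\hat x\ne0$ because $x\in\Omega$. Since $\hat x$ minimizes $\langle A\hat x,\cdot\rangle$ over the ball,
$$x=\hat x+r\,u(x).\tag{1}$$

(b) The function $\mu$ is $L$-Lipschitz continuous, takes values in $[0,M]$, and is positive exactly on $\Omega$.

**Lemma 3.4** *The mapping $u$ is pseudomonotone on $\Omega$ and satisfies*
$$\|u(x)-u(y)\|^2\le\frac2r\|x-y\|\qquad\forall x,y\in\Omega.\tag{2}$$
*Moreover, $\langle u(y),y-x\rangle\ge0$ whenever $y\in\Omega$ and $x\notin\Omega$.*

*Proof* Let $x,y\in\Omega$ and $\delta:=1-\langle u(x),u(y)\rangle=\frac12\|u(x)-u(y)\|^2$. By (1),
$$\langle u(x),y-x\rangle=\langle u(x),\hat y-\hat x\rangle-r\delta,\qquad \langle u(y),y-x\rangle=\langle u(y),\hat y-\hat x\rangle+r\delta .$$
Pseudomonotonicity of $A$ at $\hat x,\hat y$ therefore gives
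$$\langle u(x),y-x\rangle\ge-r\delta\quad\Longrightarrow\quad\langle u(y),y-x\rangle\ge r\delta .$$
Thus $u$ is pseudomonotone. Furthermore, one of these two inner products has absolute value at least $r\delta$. Hence $\|x-y\|\ge r\delta$, which is (2).

Now let $y\in\Omega$ and $x\notin\Omega$. For $z\in Z$ we have $\langle Az,\hat y-z\rangle=0$, so $\langle u(y),\hat y-z\rangle\ge0$. By (1),
$$\langle u(y),y-x\rangle=r+\langle u(y),\hat y-z\rangle+\langle u(y),z-x\rangle\ge r-\|z-x\|.$$
Taking the supremum over $z\in Z$ completes the proof. □

**Theorem 3.5** *Let Assumption 3.1 hold. The operator $B$ of Construction 3.2 is bounded and pseudomonotone on $H$, is 1/2-Hölder continuous on $H$ with constant $3M/\sqrt r$, and satisfies $\sup_{x\in D}\|Ax-Bx\|\le3\eta$.*

*Proof* Clearly $\|Bx\|\le M$. Suppose $\langle Bx,y-x\rangle\ge0$. If $y\notin\Omega$, then $By=0$. If $y\in\Omega$, Lemma 3.4 gives $\langle By,y-x\rangle\ge0$, whether or not $x\in\Omega$. So $B$ is pseudomonotone.

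Let $h=\|x-y\|$. Then $|\mu(x)-\mu(y)|\le\min\{M,Lh\}\le M\sqrt{h/r}$. If $x$ or $y$ lies outside $\Omega$, then $\|Bx-By\|=|\mu(x)-\mu(y)|$. Otherwise (2) gives $\|Bx-By\|\le(1+\sqrt2)M\sqrt{h/r}$.

Finally, let $x\in D$. Distinguishing $\|x-y\|\le r$ and $\|x-y\|>r$ in the definition of $g$, we get $\|Ax\|-\eta\le g(x)\le\|Ax\|$. In particular $\mu(x)\le\|Ax\|+\eta$. If $\operatorname{dist}(x,Z)\ge2r$, then $\mu(x)\ge\|Ax\|$, and otherwise $\|Ax\|\le\eta$. In both cases
$$\big|\mu(x)-\|Ax\|\big|\le\eta .$$
This settles the case $x\notin\Omega$. For $x\in\Omega$,
$$\|Bx-Ax\|\le\big|\mu(x)-\|A\hat x\|\big|+\|A\hat x-Ax\|\le3\eta .\qquad\square$$

## 4 Optimality analysis

We define an operator on $\ell_2$ that keeps the coordinates of $x$, in their order, until their squares add up to one. Let $S_k(x):=\sum_{i\le k}x_i^2$, with $S_0=0$. If $\|x\|\le1$, put $w(x):=(1,1,\dots)$. Otherwise let $k$ be the first index with $S_k(x)>1$, and put
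$$w(x):=(\underbrace{1,\dots,1}_{k-1},\lambda,0,0,\dots),\qquad\lambda:=\frac{1-S_{k-1}(x)}{x_k^2}\in[0,1).$$
Define $Tx:=(w_i(x)x_i)_{i\ge1}$. Equivalently, $(Tx)_i=0$ if $x_i=0$, and otherwise
$$(Tx)_i=\operatorname{sign}(x_i)\min\Big\{|x_i|,\frac{(1-S_{i-1}(x))_+}{|x_i|}\Big\}.\tag{3}$$
For the rest of the paper,
$$C:=\{x\in\ell_2:\|x\|^2\le2\},\qquad C_0:=\{x\in C: x\text{ has finite support}\}.$$

**Lemma 4.1** *The operator $T$ is pseudomonotone and sequentially weakly continuous on $\ell_2$. Moreover, $\|Tx\|\le1$ and $\|Tx-Ty\|\le3\|x-y\|^{1/2}$ for all $x,y\in\ell_2$.*

*Proof* Fix $x,y$, put $w=w(x)$ and $v=w(y)$, and consider the seminorms $[z]_w:=(\sum_iw_iz_i^2)^{1/2}$ and $[z]_v$. The sequences $w$ and $v$ are comparable coordinatewise. Also $[x]_w\le1$, with equality if $w\ne(1,1,\dots)$, and likewise for $[y]_v$. We have
$$2\langle Tx,y-x\rangle=[y]_w^2-[x]_w^2-[y-x]_w^2,\qquad 2\langle Ty,y-x\rangle=[y]_v^2-[x]_v^2+[y-x]_v^2.\tag{4}$$
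Suppose that the first expression is nonnegative.

- If $v=w$, the second expression is at least the first.
- If $v\le w$ and $v\ne w$, then $[y]_v=1\ge[x]_w\ge[x]_v$, so the second expression is nonnegative.
- If $w\le v$ and $w\ne v$, then $[x]_w=1\ge[y]_v\ge[y]_w$. This forces $[y-x]_w=0$ and $[y]_w=[y]_v$. Hence $w_ix_i=w_iy_i=v_iy_i$ for all $i$, that is, $Tx=Ty$.

So $T$ is pseudomonotone.

Clearly $\|Tx\|\le[x]_w\le1$. Let $h=\|x-y\|$ and assume by symmetry that $w\le v$. Then
$$\|Tx-Ty\|\le h+\Big(\sum_i(v_i-w_i)^2y_i^2\Big)^{1/2}\le h+\big([y]_v^2-[y]_w^2\big)^{1/2}.$$
If $w\ne v$, then $1-h\le[y]_w\le[y]_v\le1$. So in all cases $\|Tx-Ty\|\le\min\{2,h+\sqrt{2h}\}\le3\sqrt h$.

By (3), $(Tx)_i$ is a continuous function of $x_1,\dots,x_i$. Since $T$ is bounded, it is sequentially weakly continuous. □

We next transfer an approximant of $T$ to $L_2(-1,1)$, where it acquires a large symmetry group. Let $\mathcal S$ be the space of right-continuous real step functions on $[-1,1)$ with finitely many, rational, breakpoints. Let $\mathcal G$ be the group of increasing piecewise affine bijections of $[-1,1)$ with finitely many breakpoints, all rational and with rational images. For $\varphi\in\mathcal G$ put
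$$R_\varphi f:=(f\circ\varphi)\sqrt{\varphi'},$$
where $\varphi'$ is the right derivative. The operator $R_\varphi$ is unitary on $L_2(-1,1)$, preserves $\mathcal S$, and has inverse $R_{\varphi^{-1}}$. We write $\mathbf 1$ for the constant function one and $\mathbf 1_-$ for the indicator function of $[-1,0)$.

**Lemma 4.2** *Let $B:C_0\to\ell_2$ be quasimonotone and uniformly continuous, with $\sup_{C_0}\|Bx-Tx\|\le\varepsilon\le\frac12$. Then there is a quasimonotone mapping $\widetilde B:\{f\in\mathcal S:\|f\|^2\le2\}\to L_2(-1,1)$ such that*
$$\omega_{\widetilde B}\le\omega_B,\qquad\|\widetilde B\mathbf 1-\mathbf 1_-\|\le\varepsilon,\qquad\widetilde BR_\varphi=R_\varphi\widetilde B\quad\forall\varphi\in\mathcal G.$$

*Proof* *Step 1: invariance under the insertion of zeros.* For $a\in\mathbb R^m$ with $\|a\|^2\le2$, define $B^\circ a\in\mathbb R^m$ by
$$(B^\circ a)_j:=\lim_{i_1\to\mathcal U}\cdots\lim_{i_m\to\mathcal U}\Big\langle B\Big(\sum_{l=1}^ma_le_{i_l}\Big),e_{i_j}\Big\rangle .$$
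Only tuples $i_1<\dots<i_m$ matter. For these, (3) shows that $T(\sum_la_le_{i_l})=\sum_l(Ta)_le_{i_l}$. Non-strict inequalities pass to the limits, so $B^\circ$ is quasimonotone and
$$\|B^\circ a-Ta\|\le\varepsilon,\qquad\|B^\circ a\|\le2,\qquad\|B^\circ a-B^\circ a'\|\le\omega_B(\|a-a'\|).\tag{5}$$
If $a_j=b_j=0$, the expression whose iterated limit is $\langle B^\circ a,b\rangle$ does not depend on $i_j$. Hence $\langle B^\circ a,b\rangle$ does not change when the $j$-th coordinate is deleted from $a$ and $b$.

Listing coordinates in increasing order, we regard $B^\circ$ and $T$ as defined on $\mathbb R^I$ for every finite totally ordered set $I$. For $I'\subset I$, the deletion property and (5) give
$$\big|\langle B^\circ a,b\rangle-\langle B^\circ(a|_{I'}),b|_{I'}\rangle\big|\le\omega_B\big(\|a|_{I\setminus I'}\|\big)\|b\|+2\|b|_{I\setminus I'}\|.\tag{6}$$

*Step 2: sampling at many scales.* Let $p_1,p_2,\dots$ be the primes, and put
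$$\Phi_n:=\{p_1^{k_1}\cdots p_n^{k_n}:\ n\le k_j<2n\text{ for all }j\}.$$
Any given positive integer divides all elements of $\Phi_n$ for large $n$. Multiplication by a positive rational $\lambda$ shifts finitely many exponents by fixed amounts. Therefore
$$|\Phi_n\setminus\lambda\Phi_n|/|\Phi_n|\to0\quad\text{as }n\to\infty.\tag{7}$$
Order the set
$$I_n:=\{(s,q):\ q\in\Phi_n,\ s\in[-1,1),\ qs\in\mathbb Z\}$$
lexicographically, first by $s$ and then by $q$. For $f\in\mathcal S$ define $J_nf\in\mathbb R^{I_n}$ by
$$(J_nf)(s,q):=\frac{f(s)}{\sqrt{q|\Phi_n|}}.$$
For fixed $f,g\in\mathcal S$ and large $n$, the Riemann sum belonging to each $q$ is exact. Thus $\langle J_nf,J_ng\rangle=\langle f,g\rangle$ for large $n$.

For $\|f\|^2\le2$, the formula
$$\langle\widetilde Bf,g\rangle:=\lim_{n\to\mathcal U}\langle B^\circ J_nf,J_ng\rangle,\qquad g\in\mathcal S,$$
defines a bounded linear functional of $g$, and hence an element $\widetilde Bf\in L_2(-1,1)$. Quasimonotonicity and the bound on the modulus are inherited from $B^\circ$. The coordinates of $J_n\mathbf 1$ with $s<0$ come first, and their squares add up to exactly one. So $TJ_n\mathbf 1=J_n\mathbf 1_-$, and (5) yields $\|\widetilde B\mathbf 1-\mathbf 1_-\|\le\varepsilon$.

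*Step 3: equivariance.* Let $\varphi\in\mathcal G$. Partition $[-1,1)$ into finitely many half-open intervals $\Lambda_j$ on which $\varphi(s)=\lambda_js+c_j$, with $\lambda_j,c_j$ rational. Put
$$I_n':=\bigcup_j\{(s,q)\in I_n: s\in\Lambda_j,\ q/\lambda_j\in\Phi_n\},$$
$$I_n'':=\bigcup_j\{(s,q)\in I_n: s\in\varphi(\Lambda_j),\ \lambda_jq\in\Phi_n\}.$$
If $s\in\Lambda_j$ and $q'=q/\lambda_j\in\Phi_n$, then $q'\varphi(s)=qs+q'c_j$, and $q'c_j$ is an integer for large $n$. Hence, for large $n$,
$$\pi(s,q):=(\varphi(s),q/\varphi'(s))$$
is an order-preserving bijection of $I_n'$ onto $I_n''$. On $I_n'$ we have $J_nR_\varphi f=(J_nf)\circ\pi$, and the same holds for $g$.

Each $q\in\Phi_n$ contributes at most $2\|f\|_\infty^2/|\Phi_n|$ to $\|J_nf\|^2$. By (7), the restrictions of $J_nf$ and $J_ng$ to $I_n\setminus I_n''$ tend to zero in norm. For the same reason, so do the restrictions of $J_nR_\varphi f$ and $J_nR_\varphi g$ to $I_n\setminus I_n'$. Applying (6) twice and using $\omega_B(0+)=0$, we get
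$$\langle\widetilde BR_\varphi f,R_\varphi g\rangle=\langle\widetilde Bf,g\rangle\qquad\forall g\in\mathcal S.$$
Since $R_\varphi$ is unitary, the proof is complete. □

From now on we need only the function $\theta:=\widetilde B\mathbf 1$. For any real $\theta\in L_2(-1,1)$, complex-valued $U\in C_c^\infty(-1,1)$ and $0<h\le\frac18$, define
$$E_\theta(U):=\int_{-1}^1\theta\,\big(|U'|^2-(|U|^2)''\big)\,ds,\qquad\tau_\theta(h):=\sup_{|y|\le h}\|\theta(\cdot+y)-\theta\|_{L_2(-3/4,\,3/4)}.$$

**Lemma 4.3** *In the setting of Lemma 4.2, the function $\theta=\widetilde B\mathbf 1$ satisfies $\tau_\theta(h)\le3\omega_B(h)$ for $0<h\le\frac18$, and*
$$E_\theta(U)\ge0\quad\text{for all complex }U\in C_c^\infty(-1,1)\text{ with }\int\theta U'=0.\tag{8}$$

*Proof* For rational $y$ with $|y|\le h$, let $\varphi\in\mathcal G$ equal $s+y$ on $[-\frac34,\frac34]$ and be affine on the two remaining intervals. Its slopes there are $1\pm4y$, so $\|R_\varphi\mathbf 1-\mathbf 1\|\le3h$. Hence
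$$\|\theta(\cdot+y)-\theta\|_{L_2(-3/4,\,3/4)}\le\|R_\varphi\theta-\theta\|=\|\widetilde BR_\varphi\mathbf 1-\widetilde B\mathbf 1\|\le\omega_B(3h)\le3\omega_B(h).$$
Continuity of translation in $L_2$ extends this to real $y$.

Put $W(\varphi):=\int\theta(\sqrt{\varphi'}-1)$. For $\varphi\in\mathcal G$,
$$\langle\widetilde B\mathbf 1,R_\varphi\mathbf 1-\mathbf 1\rangle=W(\varphi),\qquad\langle\widetilde BR_\varphi\mathbf 1,\mathbf 1-R_\varphi\mathbf 1\rangle=\langle\theta,R_{\varphi^{-1}}\mathbf 1-\mathbf 1\rangle=W(\varphi^{-1}).$$
Quasimonotonicity gives
$$\min\{W(\varphi),W(\varphi^{-1})\}\le0.\tag{9}$$
This extends to every increasing smooth diffeomorphism $\varphi$ of $[-1,1]$. Indeed, interpolate $\varphi$ on the grid of mesh $1/N$, and move the interior values by at most $N^{-2}$ to make them rational. The resulting $\varphi_N\in\mathcal G$ satisfy $\varphi_N'\to\varphi'$ and $(\varphi_N^{-1})'\to(\varphi^{-1})'$ uniformly.

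Since $E_\theta(U)=E_\theta(\operatorname{Re}U)+E_\theta(\operatorname{Im}U)$, it suffices to prove (8) for real $U$. For real $V\in C_c^\infty(-1,1)$ and small $t$, consider $\varphi_t=\mathrm{id}+tU+t^2V$. In the $C^1$ norm,
$$\varphi_t^{-1}=\mathrm{id}-tU+t^2(UU'-V)+O(t^3).$$
Using $\sqrt{1+z}=1+\frac z2-\frac{z^2}8+O(z^3)$ and $\int\theta U'=0$, we find
$$W(\varphi_t)=t^2\Big(\frac12\int\theta V'-\frac18\int\theta U'^2\Big)+O(t^3),$$
$$W(\varphi_t^{-1})=t^2\Big(\frac14\int\theta(U^2)''-\frac12\int\theta V'-\frac18\int\theta U'^2\Big)+O(t^3).$$
The two coefficients of $t^2$ add up to $-E_\theta(U)/4$. Since $\|\theta-\mathbf 1_-\|\le\frac12$, the function $\theta$ is not constant, so $\int\theta V'$ can take any real value. Choose $V$ so that the two coefficients are equal. If $E_\theta(U)<0$, both are positive, which contradicts (9) for small $t\neq0$. □

The step function $\mathbf 1_-$ satisfies (8), and its translation modulus is $\sqrt h$. The next lemma shows that no nearby function satisfying (8) has a smaller order of translation modulus.

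**Lemma 4.4** *There are absolute constants $\varepsilon_0\in(0,\frac14]$ and $c_1>0$ such that every real $\theta\in L_2(-1,1)$ satisfying (8) and $\|\theta-\mathbf 1_-\|\le\varepsilon_0$ also satisfies*
$$\tau_\theta(h)\ge c_1\sqrt h\qquad\text{for }0<h\le\varepsilon_0^2.$$

*Proof* Let $\|\theta-\mathbf 1_-\|\le\varepsilon$ and $0<h\le\varepsilon^2$, where $\varepsilon\le\frac14$ is a sufficiently small absolute constant. The letter $K$ denotes absolute constants, independent of $\varepsilon$, that may change from line to line.

*Step 1: normalization.* Fix a real $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-\frac12,\frac12]$. Put
$$a_-:=\int_{-1}^0\theta\chi',\qquad a_+:=-\int_0^1\theta\chi',\qquad\sigma:=\frac{\theta-a_+}{a_--a_+}.$$
Here $|a_--1|+|a_+|\le K\varepsilon$. Consequently
$$\int_{-1}^0\sigma\chi'=1,\qquad\int_0^1\sigma\chi'=0,\qquad\|\sigma-\mathbf 1_-\|\le K\varepsilon,\qquad\tau_\sigma\le2\tau_\theta.\tag{10}$$
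Since $E_\theta(U)=(a_--a_+)E_\sigma(U)+a_+\|U'\|^2$, condition (8) gives
$$E_\sigma(U)\ge-K\varepsilon\|U'\|^2\quad\text{whenever }\int\sigma U'=0.\tag{11}$$

*Step 2: mollification.* Fix a nonnegative $\rho\in C_c^\infty(-1,1)$ with integral one. Put $\rho_h(y):=\rho(y/h)/h$ and
$$\sigma_h(s):=\int\sigma(s+y)\rho_h(y)\,dy,\qquad|s|\le\tfrac12 .$$
Let $f:\mathbb R\to\mathbb C$ be smooth, with $f'$ supported in $[-\frac14,\frac14]$. Denote its constant values to the left and right of this interval by $f_-$ and $f_+$. For $|y|\le h$ put
$$b(y):=f_-+\int\sigma(s+y)f'(s)\,ds,\qquad U_y(s):=\chi(s)\big(f(s-y)-b(y)\big).$$
The support of $f'(\cdot-y)$ lies in $(-\frac12,\frac12)$, where $\chi=1$. So (10) gives $\int\sigma U_y'=0$.

The function $b$ is smooth, with $b'(y)=-\int\sigma(s+y)f''(s)\,ds$. Also
$$(|f-b(y)|^2)''=(|f|^2)''-2\operatorname{Re}\big(\overline{b(y)}f''\big).$$
Hence the interval $[-\frac12,\frac12]$ contributes to $E_\sigma(U_y)$ the amount
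$$\int\sigma(s+y)\big(|f'|^2-(|f|^2)''\big)(s)\,ds-(|b|^2)'(y).$$
Outside this interval $U_y=(f_\pm-b(y))\chi$. The contributions of that region to $E_\sigma(U_y)$ and to $\|U_y'\|^2$ are bounded in absolute value by $K(|f_-|^2+|f_+|^2+|b(y)|^2)$.

Apply (11) to $U_y$, multiply by $\rho_h(y)$ and integrate in $y$. With $\beta:=\sup_{|y|\le h}|b(y)|$ we have
$$\Big|\int\rho_h\,(|b|^2)'\Big|=\Big|\int\rho_h'\,|b|^2\Big|\le\frac{K\beta^2}h .$$
After an integration by parts in $s$, we obtain
$$\int\Big(\sigma_h|f'|^2+\sigma_h'\,(|f|^2)'\Big)ds\ \ge\ -K\varepsilon\|f'\|^2-K\big(|f_-|^2+|f_+|^2\big)-\frac{K\beta^2}{h}.\tag{12}$$
For fixed $h$ and $f_-$, every term of (12) depends continuously on $f'\in L_2(-\frac14,\frac14)$. Thus (12) holds for all absolutely continuous $f$ whose derivative is square integrable and vanishes outside $[-\frac14,\frac14]$.

*Step 3: the spiral.* Let $\gamma\in(0,2\pi)$ satisfy $e^{-\mathrm i\gamma}=(3+4\mathrm i)/5$, and put
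$$t_0:=\tfrac12e^{-2\gamma},\qquad\psi(t):=t^{-1}(2t)^{\mathrm i/2}\quad(t>0).$$
By (10) and $h\le\varepsilon^2$,
$$\|\sigma_h-\mathbf 1_-\|_{L_2(-1/4,\,1/4)}\le K\varepsilon+\sqrt{2h}\le K\varepsilon .$$
For small $\varepsilon$, the smooth function $\sigma_h$ therefore exceeds $\frac12$ somewhere in $(-\frac14,0)$ and is less than $t_0$ somewhere in $(0,\frac14)$. So there are $s_1<s_2$ in $(-\frac14,\frac14)$ with
$$\sigma_h(s_1)=\tfrac12,\qquad\sigma_h(s_2)=t_0,\qquad t_0\le\sigma_h\le\tfrac12\ \text{ on }[s_1,s_2].$$
On this interval $|\sigma_h-\mathbf 1_-|\ge t_0$, and hence $s_2-s_1\le K\varepsilon^2$.

Take $f=\psi\circ\sigma_h$ on $[s_1,s_2]$, extended continuously by constants. Then $f_-=2$ and $|f_+|=1/t_0>2$. Since $|f_+-f_-|^2\le(s_2-s_1)\|f'\|^2$, we have $f'\ne0$ and
$$|f_-|^2+|f_+|^2\le K\varepsilon^2\|f'\|^2.\tag{13}$$

On $[s_1,s_2]$ we have $|f|^2=\sigma_h^{-2}$ and $|f'|^2=\frac54\sigma_h^{-4}(\sigma_h')^2$. Thus $\sigma_h'(|f|^2)'=-\frac85\sigma_h|f'|^2$, and the left-hand side of (12) equals
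$$-\frac35\int\sigma_h|f'|^2\le-\frac35t_0\|f'\|^2.\tag{14}$$

The number $t_0$ was chosen so that the mean of $b$ vanishes. Indeed, $t\psi'(t)$ is the derivative of $(1+2\mathrm i)(2t)^{\mathrm i/2}$, so
$$f_-+\int\sigma_hf'=2+\int_{1/2}^{t_0}t\psi'(t)\,dt=2+(1+2\mathrm i)\Big(\frac{3+4\mathrm i}5-1\Big)=0.$$
It follows that $b(y)=\int(\sigma(s+y)-\sigma_h(s))f'(s)\,ds$, and therefore
$$\beta\le2\tau_\sigma(h)\|f'\|\le4\tau_\theta(h)\|f'\|.\tag{15}$$

Insert (13)–(15) into (12) and divide by $\|f'\|^2$. We get
$$\frac35t_0\le K\varepsilon+K\frac{\tau_\theta(h)^2}h .$$
It remains to fix $\varepsilon=\varepsilon_0$ so small that, in addition to the earlier requirements, $K\varepsilon_0\le t_0/5$. □

We can now prove the main result.

**Theorem 4.5** *There are absolute constants $\varepsilon_0,c_0>0$ such that every quasimonotone $B:C_0\to\ell_2$ with $\sup_{C_0}\|Bx-Tx\|\le\varepsilon_0$ satisfies*
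$$\omega_B(h)\ge c_0\sqrt h\quad\text{for all sufficiently small }h>0.$$
*In particular, $\sup_C\|Bx-Tx\|>\varepsilon_0$ for every pseudomonotone $B:C\to\ell_2$ that is Lipschitz continuous, or $\alpha$-Hölder continuous with $\alpha>\frac12$, whatever its constant.*

*Proof* Take $\varepsilon_0$ and $c_1$ from Lemma 4.4, and put $c_0:=c_1/3$. If $B$ is not uniformly continuous, then $\omega_B(0+)>0$ and the inequality holds for small $h$. Otherwise Lemmas 4.2–4.4 give
$$3\omega_B(h)\ge\tau_\theta(h)\ge c_1\sqrt h\qquad\text{for }0<h\le\varepsilon_0^2 .$$
The last assertion follows by restricting $B$ to $C_0$. □

## 5 Applications and examples

Theorems 3.5 and 4.5 determine exactly which moduli of continuity can be achieved.

**Corollary 5.1** *Let $H$ be infinite-dimensional and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent.*

(i) *$\liminf_{h\to0}\omega(h)/\sqrt h>0$.*

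(ii) *Every $A$ satisfying Assumption 3.1 is, on every closed ball, a uniform limit of pseudomonotone operators $B_k:H\to H$ with $\omega_{B_k}\le L_k\omega$ for some constants $L_k$.*

(iii) *Every sequentially weakly continuous $A$ satisfying Assumption 3.1 is, on every closed ball $D$, a uniform limit of quasimonotone operators $B_k:D\to H$ with $\omega_{B_k}\le L_k\omega$ for some constants $L_k$.*

*Proof* If (i) holds, then $\omega(h)\ge c\min\{\sqrt h,1\}$ for some $c>0$. The operators of Theorem 3.5 are bounded and 1/2-Hölder continuous, so (ii) follows. Clearly (ii) implies (iii).

Assume (iii). Identify $\ell_2$ with a closed subspace of $H$, with orthogonal projection $P$. By Lemma 4.1, $A:=TP$ satisfies Assumption 3.1 and is sequentially weakly continuous. Let $B_k$ be within $\varepsilon_0$ of $A$ on the ball of radius $\sqrt2$ about the origin. The restriction of $PB_k$ to $C_0$ is quasimonotone and within $\varepsilon_0$ of $T$. Theorem 4.5 gives $L_k\omega(h)\ge c_0\sqrt h$ for small $h$, which proves (i). □

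In finite dimensions, the theorem excludes bounds that are independent of the dimension. Note that $T$ maps $\mathbb R^m$ into itself.

**Corollary 5.2** *For every $\alpha\in(\frac12,1]$ and $L>0$ there is $m_0$ with the following property. For $m\ge m_0$, no quasimonotone mapping $C\cap\mathbb R^m\to\mathbb R^m$ that is $\alpha$-Hölder continuous with constant $L$ is uniformly within $\varepsilon_0$ of $T$.*

*Proof* Otherwise such mappings $B_m$ exist for arbitrarily large $m$. By restriction and projection, they then exist for all $m$. For $x\in C_0$, let $Bx$ be the weak limit of $B_mx$ along $\mathcal U$. Then $B$ is quasimonotone. By weak lower semicontinuity of the norm, it is $\alpha$-Hölder continuous and within $\varepsilon_0$ of $T$. This contradicts Theorem 4.5. □

*Example 5.3* By Lemma 4.1 and $T0=0$, the problem VI$(T,C)$ satisfies Assumption 3.1 of [18]. So that framework includes problems whose operators are not uniform limits of Lipschitz continuous pseudomonotone operators. In particular, $T$ is not monotone, by Example 2.2.

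For comparison, the nonmonotone operator $x\mapsto(\beta-\|x\|)x$ on $\ell_2$ in [18, Example 5.4] is Lipschitz continuous on balls. It is also not sequentially weakly continuous, as the sequence $t(e_1+e_n)$ with fixed $t>0$ shows.

*Example 5.4* The obstruction persists under strong pseudomonotonicity. For $0<c\le\frac14$ and $x\in C$, put
$$\kappa(x):=(1-c\|x\|^2)^{1/2},\qquad T_cx:=cx+\kappa(x)\,T\big(x/\kappa(x)\big).$$
By Lemma 4.1, $T_c$ is 1/2-Hölder continuous on $C$, and $T_c\to T$ uniformly on $C$ as $c\to0$.

The operator $T_c$ multiplies $x_i$ by the weight $\bar w_i=c+w_i(x/\kappa(x))$, and $[x]_{\bar w}^2=\min\{1,(1+c)\|x\|^2\}$. Thus (4) and the three cases following it apply to these weights. Since now $[y-x]_{\bar w}^2\ge c\|y-x\|^2$, the third case cannot occur, and the first two give
$$\langle T_cx,y-x\rangle\ge0\quad\Longrightarrow\quad\langle T_cy,y-x\rangle\ge\frac c2\|y-x\|^2 .$$
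So $T_c$ is strongly pseudomonotone on $C$. For small $c$, its uniform distance from every Lipschitz continuous quasimonotone operator on $C$ is nevertheless at least $\varepsilon_0/2$.

## 6 Final remarks

In an infinite-dimensional Hilbert space, passing from Lipschitz continuity to uniform continuity enlarges the class of pseudomonotone operators beyond its uniform closure. Within the pseudomonotone class, the operators of Assumption 3.1 can always be regularized on balls to Hölder exponent $\frac12$, and in general no further.

Two questions are not settled here. First, our obstruction needs arbitrarily many coordinates, and we do not know whether Lipschitz pseudomonotone approximation is always possible in each fixed finite dimension. Second, we do not know whether the 1/2-Hölder approximants can be chosen sequentially weakly continuous when $A$ is.
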